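# Compatibility of External Summary Information: Which Studies Can Be Valid in the Same Population?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Data integration methods that allow for population heterogeneity select the external studies, or the individual moment constraints, that are valid for an internal study. We ask which selections are valid in at least one population, treating the published coefficients as exact and leaving the covariate distribution unspecified. For logistic regressions with intercepts on subsets of covariates that range over the real line, we give a complete answer at the study level. The studies can be valid together if and only if they can be ordered so that no weighted average of the true coefficient vector and the earlier published vectors belongs to the next study's model. This criterion applies to any number of studies and is checked by linear programming. It remains exact for component-wise selection when the slope vectors are linearly independent. The problem is NP-hard for general component-wise selections, and also for study-level selections with binary covariates. For linear, logistic and Poisson regression with unrestricted covariates, one of which has a nonzero effect and is measured only internally, we identify the designs under which almost all published coefficients are compatible: every $m$ studies must together use at least $m-1$ more covariates than the smallest of them. Proofs are given in the Appendix.

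## 1. Introduction

A table of regression coefficients is often the only part of a large study that other investigators can use. Constrained maximum likelihood (CML) converts such tables into moment constraints on the model of an internal study, and gains efficiency when the constraints are valid (Qin 2000; Chatterjee et al. 2016). Since populations differ, recent methods either model the difference (e.g., Huang, Qin, and Huang 2026) or select the valid information (e.g., Hu et al. 2022). The penalized CML (PCML) method of Zhai and Han (2022) assigns a bias parameter to every constraint and shrinks some of these parameters to zero. It can do so group-wise, one study at a time, or component-wise, because a study from another population may still supply some valid constraints.

This formulation treats every set of constraints as a candidate for the valid set. The constraints, however, all refer to one covariate distribution, and some of them may be unable to hold together. In this article we ask which bias parameters can vanish simultaneously. Equivalently, we ask when regressions fitted to different sets of covariates could all describe one population. The answer tells us when heterogeneity can be proved from published coefficients alone, and when the CML constraints have no solution for any internal data.

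The closest results that we know address different forms of this question. Leamer (1975) and Knaeble and Dutter (2015) study sign reversals between nested linear regressions, and Stanghellini and Doretti (2019) relate marginal and conditional logistic coefficients. Kundu, Tang, and Chatterjee (2019) combine and check many reduced models, using a reference sample of the covariates. Vorob'ev (1962) characterizes the families of variable sets for which consistent marginal distributions always have a joint extension. Berrett and Samworth (2023) and Bordino and Berrett (2024) develop tests of compatibility for marginal distributions and covariance matrices. Regression coefficients do not determine these objects, and two studies need not agree on the coefficient of a shared covariate. Empty constraint sets in empirical likelihood are discussed by Grendár and Judge (2009). We have not found a characterization of the compatible tables of logistic coefficients.

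Our criterion is related to revealed preference theory, which characterizes the choices that maximize some concave utility (Afriat 1967; Richter and Wong 2004). The proof that the criterion is necessary is an argument of that kind. The new point is the converse: expected logistic log-likelihoods, although a very special class of concave functions, can produce every table that concavity permits. The corresponding statement for least squares is false.

Our results are as follows. First, for group-wise selection in logistic regression, we show that an ordering condition is necessary and sufficient. Covariates used by every study may have any range, and the others must range over the real line. Second, with unrestricted covariates and linearly independent slope vectors, the same condition characterizes component-wise selection. Third, with unrestricted covariates and a new covariate that has a nonzero effect, we characterize by a counting rule the designs for which almost every table is compatible. The group-wise rule is the same for linear, logistic and Poisson regression. And last, we show that the logistic problem becomes NP-hard if either the range condition in the first result or the independence condition in the second is removed.

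## 2. The Compatibility Problem

### 2.1. Setting and Notation

The internal study observes independent copies of $(Y,W)$, where $W=(1,X^T,Z^T)^T\in\mathbb R^q$ and $Z$ contains the covariates, if any, that no external study uses. Coordinate $0$ is the intercept. The *slope vector* of a coefficient vector is obtained by deleting this coordinate. The possible values of $W$ form a closed set $\mathcal W$ that spans $\mathbb R^q$. We call the covariates *unrestricted* if $\mathcal W=\{w:w_0=1\}$.

The internal model is a generalized linear model with canonical link,
$$E(Y\mid W)=\mu(\beta_0^TW),\qquad \mu=b',$$
where $b$ is twice continuously differentiable on $\mathbb R$ and $b''>0$. This covers linear, logistic and Poisson regression.

For a set $S$ of coordinates, let $\mathbb R^S$ be the subspace of vectors that vanish outside $S$. External study $k=1,\dots,K$ fits a model of the same type to a set $S_k$ of coordinates that contains $0$. Its model may be misspecified. It reports $\theta_k\in\mathbb R^{S_k}$, whose sampling error we neglect, as do Zhai and Han (2022). We call $(S_1,\dots,S_K)$ the *design* and $(\theta_1,\dots,\theta_K)$ the *table*. Write $S_I=\bigcup_{k\in I}S_k$ and $\theta_0=\beta_0$.

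The moment functions and their biases are
$$g_{kj}(w;\beta)=w_j\{\mu(\beta^Tw)-\mu(\theta_k^Tw)\},\qquad \gamma_{kj}=E\{g_{kj}(W;\beta_0)\},\qquad j\in S_k. \tag{1}$$
The CML estimator maximizes $\prod_i p_if(Y_i\mid W_i;\beta)$ subject to
$$p_i>0,\qquad \sum_ip_i=1,\qquad \sum_ip_i\,g_{kj}(W_i;\beta)=0 \tag{2}$$
for all constraints in use. The PCML method replaces the last zero by a free parameter $\gamma_{kj}$ and penalizes these parameters.

### 2.2. Compatible Selections

A *selection* specifies a nonempty set $A_k\subseteq S_k$ of components for each study. Studies with no selected component are simply left out. The selection is *group-wise* if $A_k=S_k$ for all $k$.

A *population* is a distribution on $\mathcal W$ under which $E(WW^T)$ is finite and nonsingular and $E\{\|W\|\,|\mu(\theta_k^TW)|\}<\infty$ for $k=0,\dots,K$. The selection is *compatible* if, in some population,
$$\gamma_{kj}=0\qquad\text{for all } k \text{ and all } j\in A_k .$$
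For a group-wise selection, this says that every $\theta_k$ is the population value of the fit of model $k$.

Studies that report identical vectors can be merged by taking the unions of their sets $S_k$ and $A_k$. A study with $\theta_k=\beta_0$ imposes no constraint and can be deleted. We therefore take $\theta_0,\dots,\theta_K$ to be distinct.

### 2.3. The Ordering Condition

For $k\in I\subseteq\{1,\dots,K\}$, call study $k$ *removable from $I$* if
$$\operatorname{conv}\{\theta_l:l\in I\cup\{0\},\ l\ne k\}\ \cap\ (\theta_k+\mathbb R^{A_k})=\emptyset. \tag{3}$$
The *ordering condition* is that every nonempty $I$ has a removable member.

A study that is removable from $I$ is removable from every smaller set containing it. The condition therefore holds exactly when the studies can be listed so that each is removable from the set consisting of itself and its predecessors. For a group-wise selection, $\theta_k+\mathbb R^{A_k}$ is just the model $\mathbb R^{S_k}$.

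If $\beta_0$ has a nonzero coefficient on $Z$, a convex combination that gives weight to $\theta_0$ cannot lie in $\theta_k+\mathbb R^{A_k}$. Then $\theta_0$ can be omitted from (3), and the condition involves only published numbers.

**Proposition 1 (Necessity).** For any model and any $\mathcal W$ in Section 2.1, a compatible selection satisfies the ordering condition. If the condition fails even with $\theta_0$ omitted from (3), the selection is incompatible for every value of $\beta_0$.

To see why, rank the studies by expected log-likelihood. A weighted average of better predictors is better than the worst predictor, so it cannot belong to a model within which the worst predictor is optimal.

## 3. Characterization of Compatible Selections

### 3.1. Group-wise Selection

**Assumption 1.** (i) The models are logistic; (ii) the selection is group-wise; (iii) $w+v\in\mathcal W$ whenever $w\in\mathcal W$ and $v$ vanishes on $S_1\cap\dots\cap S_K$.

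Assumption 1(iii) holds for unrestricted covariates. It also allows the covariates that every study adjusts for to be discrete or bounded.

**Theorem 1 (Group-wise Compatibility).** Under Assumption 1, the selection is compatible if and only if the ordering condition holds.

The theorem places no restriction on the number of studies, on their overlap, or on the reported values. In Examples 1 and 2, Assumption 1 holds, $\beta_0$ has a nonzero coefficient on $Z$, and all reported slopes are nonzero.

**Example 1.** Three studies use $(X_1,X_2)$, $(X_2,X_3)$ and $(X_3,X_1)$. The first is removable from the full set exactly when the other two agree on the sign of the coefficient of $X_3$, and similarly for the others. Any two of the studies are compatible. All three are incompatible if and only if every covariate has opposite signs in the two studies that use it. Intercepts and magnitudes play no role.

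**Example 2.** Two studies report single-covariate slopes $b_1$ and $b_2$, and a third reports joint slopes $(c_1,c_2)$. They are incompatible if and only if $b_1c_1<0$ and $b_2c_2<0$. For linear regression, the omitted-variable formula gives
$$(b_1-c_1)(b_2-c_2)=c_1c_2\operatorname{corr}(X_1,X_2)^2,$$
which excludes many tables of positive slopes. Theorem 1 therefore fails for least squares.

**Corollary 1 (Agreement of Signs).** Suppose that Assumption 1 holds, $\beta_0$ has a nonzero coefficient on $Z$, and the sets $S_k$ are distinct. If all reported slopes are nonzero and each covariate has the same sign in all studies that use it, the studies are compatible.

Thus, in this setting, even a hundredfold disagreement in log odds ratios does not by itself prove that the populations differ.

When $Z$ is absent, Theorem 1 gives the sharp identified set for $\beta_0$ from studies known to share its population. It is the set of values at which the ordering condition holds.

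### 3.2. Component-wise Selection

**Assumption 2.** (i) The models are logistic; (ii) the covariates are unrestricted; (iii) the slope vectors of $\theta_0,\dots,\theta_K$ are linearly independent.

**Theorem 2 (Component-wise Compatibility).** Under Assumption 2, any selection is compatible if and only if the ordering condition holds.

The next example shows that Assumption 2(iii) cannot be dropped.

**Example 3.** Let $\beta_0$ have a nonzero coefficient on $Z$. Four studies report the linear predictors $1+X$, $1-X$, $-1+2X$ and $-1-2X$, and only their intercept components are selected. In any set of these studies the one with the largest slope is removable, so the ordering condition holds. Validity would require the four fitted probabilities to have the same mean. This is impossible because
$$\mu(1+x)+\mu(1-x)>1>\mu(-1+2x)+\mu(-1-2x)\qquad\text{for all }x.$$

### 3.3. Designs Under Which Almost Every Table Is Compatible

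We next ask whether the design alone can guarantee compatibility. "Almost every table" refers to Lebesgue measure on $\prod_k\mathbb R^{S_k}$.

**Assumption 3.** (i) The covariates are unrestricted; (ii) $\beta_0$ has a nonzero coefficient on $Z$.

**Theorem 3 (Group-wise Designs).** Under Assumption 3, for any model in Section 2.1, the group-wise selection is compatible for almost every table if and only if
$$|S_I|\ \ge\ |I|-1+\min_{k\in I}|S_k|\qquad\text{for every nonempty } I\subseteq\{1,\dots,K\}. \tag{4}$$
If (4) fails, the incompatible tables contain a nonempty open set.

When every study uses two covariates, (4) says that the pairs form a forest. In general, (4) neither implies nor follows from the acyclicity condition of Vorob'ev (1962). The design of Example 2 is acyclic and violates (4). The cyclic design with covariate sets $\{1,2,3,4\}$, $\{3,4,5,6\}$ and $\{5,6,1,2\}$ satisfies it.

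For the component-wise version, given a set $I$ of studies and a set $J$ of coordinates, let
$$N(J)=\{k\in I:A_k\cap J\neq\emptyset\}.$$
Call $I$ *overdetermined* if $|I|\ge2$ and
$$|N(J)|\ge\min(|J|+1,\ |I|)\qquad\text{for every nonempty } J\subseteq S_I. \tag{5}$$

**Theorem 4 (Component-wise Designs).** Suppose that Assumption 3 holds, the models are logistic, and the sets $S_k\setminus\{0\}$ have distinct representatives. A selection is compatible for almost every table if and only if no set of studies is overdetermined. Otherwise, the incompatible tables contain a nonempty open set.

In Example 1, the three studies are overdetermined. After any one of the nine constraints is discarded, no set is overdetermined. With unrestricted covariates, a contradiction that forces group-wise selection to discard a whole study is thus resolved, for almost every table, by discarding a single component.

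### 3.4. Implications for the CML and PCML Methods

**Corollary 2 (Feasibility).** Let the internal covariates be sampled from a population $F_*$ with support $\mathcal W$, and fix a selection and a value $\theta_0=\beta$.

(i) If the ordering condition fails, then (2) has no solution at $\beta$ in any sample whose design matrix has rank $q$. If it fails with $\theta_0$ omitted, this is true for every $\beta$. In that case the CML estimator is undefined, and no tuning parameter makes PCML estimate all the selected biases as zero.

(ii) If the ordering condition holds, together with Assumption 1 or 2, then with probability one (2) has a solution at $\beta$ for all large $n$. Moreover, there is a population $F$, with $dF/dF_*$ bounded away from zero and infinity, in which the selected moment functions have mean zero at $\beta$ and a nonsingular covariance matrix.

Part (ii) holds whether or not the constraints are valid under $F_*$. It shows that a compatible table can be explained by a single external population that differs from the internal one by a bounded covariate shift.

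Zhai and Han (2022) also raise the concern that similar studies may supply redundant information. The proof of (ii) shows that, under Assumption 1 and full support, valid constraints from distinct coefficient vectors are never linearly dependent, however many studies there are.

## 4. Implementation

### 4.1. Checking the Conditions

By the separating hyperplane theorem, (3) holds exactly when some $v\in\mathbb R^q$ satisfies
$$v_j=0\quad(j\in A_k),\qquad (\theta_l-\theta_k)^Tv\ge1\quad(l\in I\cup\{0\},\ l\neq k). \tag{6}$$
The ordering condition can be checked as follows.

Step 0. Make the reductions in Section 2.2 and set $I=\{1,\dots,K\}$.

Step 1. Search for a $k\in I$ for which the linear system (6) is feasible.

Step 2. If there is one, delete it from $I$ and return to Step 1. Otherwise, stop.

A set with no removable member never loses an element during this procedure. Hence the ordering condition holds exactly when the final $I$ is empty. At most $K(K+1)/2$ linear programs are needed, so the running time is polynomial for rational coefficients.

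Condition (4) requires only $K$ bipartite matchings. By Hall's theorem, it holds exactly when, for each $k$, the sets $S_l\setminus S_k$ with $l\neq k$ and $|S_l|\ge|S_k|$ have distinct representatives.

### 4.2. Limits on Efficient Checking

**Theorem 5 (Hardness).** Consider logistic models with scalar $Z\in\mathbb R$ and $\beta_0^TW=Z$, and tables with rational entries in which no study uses more than two covariates. Deciding compatibility is NP-hard (i) for group-wise selections when $X\in\{0,1\}^p$, and (ii) for general selections when the covariates are unrestricted.

## 5. Discussion

Proposition 1 holds for every covariate range. The algorithm in Section 4.1, run with $\theta_0$ omitted, can therefore be applied to any published table before internal data are collected. If it stops at a nonempty set, and sampling error is negligible, the studies in that set cannot all be valid as selected.

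Passing the check has a narrower meaning. The population that we construct may put substantial weight on extreme covariate values, and we have not bounded the density ratio in Corollary 2 by an explicit constant. Knowledge of the covariate distribution can therefore refute a table that is compatible in our sense. This is the contribution of the internal sample in PCML, and Corollary 1 and Theorem 3 describe settings in which such additional information is indispensable.

Several extensions remain. We used point estimates only, and reported standard errors may impose further restrictions. Our sufficiency results do not cover categorized covariates or interaction terms. We also do not know the analog of Theorem 4 for linear regression.

## Appendix: Proofs

We use two classical results. Finite sets have distinct representatives if and only if any $r$ of them cover at least $r$ elements (Hall 1935). Finitely many subspaces $L_j$ contain linearly independent vectors $t_j\in L_j$ if and only if $\dim\sum_{j\in J}L_j\ge|J|$ for every $J$ (Rado 1942).

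### A.1. Proof of Proposition 1

Fix a population in which the selection is valid, and define
$$R(\theta)=E\{b(\theta^TW)-\mu(\theta_0^TW)\,\theta^TW\},\qquad \Gamma_k=E[W\{\mu(\theta_0^TW)-\mu(\theta_k^TW)\}].$$
Each $R(\theta_k)$ is finite, because $|b(u)-b(0)|\le|u|\max\{|\mu(0)|,|\mu(u)|\}$.

If $\theta_l\ne\theta_k$, nonsingularity of $E(WW^T)$ gives $P(\theta_l^TW\neq\theta_k^TW)>0$. Strict convexity of $b$ then yields
$$R(\theta_l)-R(\theta_k)>-(\theta_l-\theta_k)^T\Gamma_k. \tag{7}$$
Since $\Gamma_0=0$, we have $R(\theta_0)<R(\theta_l)$ for $l\ge1$.

Given $I$, choose $k\in I$ with the largest $R(\theta_k)$. If $k$ is not removable, there are convex weights $\lambda_l$ on $(I\cup\{0\})\setminus\{k\}$ with $\sum_l\lambda_l(\theta_l-\theta_k)\in\mathbb R^{A_k}$. Validity says that $\Gamma_k$ vanishes on $A_k$. Averaging (7) gives $\sum_l\lambda_lR(\theta_l)>R(\theta_k)$, a contradiction.

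With $\theta_0$ omitted, this argument uses only that $\theta_1,\dots,\theta_K$ are distinct, so it applies to every $\beta_0$. ∎

### A.2. Two Lemmas

Let $g(w)$ collect the selected functions $g_{kj}(w;\beta_0)$. For $a=(a_1,\dots,a_K)$ with $a_k\in\mathbb R^{A_k}$, put
$$H_a(w)=a^Tg(w)=\sum_k(a_k^Tw)\{\mu(\theta_0^Tw)-\mu(\theta_k^Tw)\}.$$
Call $a\neq0$ a *certificate* if $H_a\ge0$ on $\mathcal W$. Its *support* is $\{k:a_k\ne0\}$.

**Lemma 1.** Suppose that there is no certificate, and let $F_*$ be a population with support $\mathcal W$.

(i) Some population $F$, with $dF/dF_*$ bounded away from zero and infinity, has $E_Fg=0$.

(ii) Almost surely, for all large $n$, a sample from $F_*$ admits positive weights under which $g$ has mean zero.

(iii) No nontrivial linear combination of the components of $g$ vanishes $F_*$-almost surely.

Such an $F_*$ always exists: place rapidly decreasing masses on a countable dense subset of $\mathcal W$. Absence of a certificate therefore implies compatibility.

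*Proof.* Every unit vector $a$ has $H_a(w)<0$ for some $w\in\mathcal W$. By compactness of the unit sphere, there are points $w_1,\dots,w_M$ and $\delta>0$ such that $\min_sH_a(w_s)\le-2\delta$ for all unit $a$. Choose neighborhoods $U_s$ of $w_s$ on which $\|g-g(w_s)\|\le\delta$.

Let $G$ be a distribution with finite $E_Gg$ that gives positive mass to every $U_s$, and set $\bar g_s=E_G(g\mid U_s)$. Then $\min_sa^T\bar g_s\le-\delta$ for all unit $a$, so the convex hull of the $\bar g_s$ contains the ball of radius $\delta$ about zero. For small $\epsilon>0$, there are thus convex weights $\lambda_s$ with
$$\sum_s\lambda_s\bar g_s=-\frac{\epsilon}{1-\epsilon}E_Gg.$$
Under the mixture $\epsilon G+(1-\epsilon)\sum_s\lambda_sG(\cdot\mid U_s)$, the mean of $g$ is zero. The density of this mixture relative to $G$ lies between $\epsilon$ and a finite constant.

Taking $G=F_*$ proves (i). Taking $G$ to be the empirical distribution, once every $U_s$ contains an observation, proves (ii). For (iii), a combination that vanishes almost surely vanishes on $\mathcal W$ by continuity, and would be a certificate. ∎

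**Lemma 2.** Let the covariates be unrestricted, and let $a$ be a certificate with support $I$. Suppose that the slope vectors of $\theta_l$, $l\in I\cup\{0\}$, are affinely independent. Then each $a_k$, $k\in I$, lies in
$$V=\operatorname{span}\{\theta_l-\theta_k:l\in I\cup\{0\}\}.$$

*Proof.* The space $V$ does not depend on $k$. By affine independence, the set $M=V^\perp\cap\{w:w_0=1\}$ is nonempty, and hence it spans $V^\perp$.

At $w\in M$, all the predictors $\theta_l^Tw$, $l\in I\cup\{0\}$, agree. Thus $H_a(w)=0$, and $w$ minimizes $H_a$. The gradient of $H_a$ in the slope coordinates must vanish there. This gradient is the slope vector of
$$\mu'(\theta_0^Tw)\sum_{k\in I}(a_k^Tw)(\theta_0-\theta_k).$$
Since $\mu'>0$, affine independence gives $a_k^Tw=0$ for all $k\in I$. Hence $a_k$ is orthogonal to $V^\perp$. ∎

### A.3. Proofs of Theorems 1 and 2 and the Corollaries

Necessity in both theorems is Proposition 1. For sufficiency, assume the ordering condition and suppose that a certificate $a$ exists. Let $I$ be its support and let $k$ be removable from $I$. By Lemma 1, it suffices to reach a contradiction.

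We use the following property of the logistic function. If $\theta_0^Tv>0$ and $\theta_l^Tv>0$, then
$$\mu\{\theta_0^T(w+tv)\}-\mu\{\theta_l^T(w+tv)\}\to0\quad\text{exponentially fast as } t\to\pm\infty. \tag{8}$$
The $l$th term of $H_a(w+tv)$ then tends to zero, because its other factor is linear in $t$.

*Proof of Theorem 1.* Take $v$ from (6). It vanishes on $S_k$, so $\theta_k^Tv=a_k^Tv=0$, and $\theta_l^Tv>0$ for all other $l\in I\cup\{0\}$. For $w\in\mathcal W$, Assumption 1(iii) gives $w+tv\in\mathcal W$. By (8),
$$\lim_{t\to\infty}H_a(w+tv)=(a_k^Tw)\{1-\mu(\theta_k^Tw)\},\qquad \lim_{t\to-\infty}H_a(w+tv)=-(a_k^Tw)\,\mu(\theta_k^Tw).$$
Both limits are nonnegative, so $a_k^Tw=0$. Since $\mathcal W$ spans $\mathbb R^q$, we obtain $a_k=0$, contrary to $k\in I$. ∎

*Proof of Theorem 2.* By Lemma 2,
$$a_k=\sum_lB_l(\theta_l-\theta_k),$$
where the sum is over $l\in(I\cup\{0\})\setminus\{k\}$. Given any positive numbers $s_l$, Assumption 2(iii) provides a vector $v$ with $v_0=0$, $\theta_k^Tv=0$ and $\theta_l^Tv=s_l$. By (8),
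$$0\le\lim_{t\to\infty}t^{-1}H_a(w+tv)=\{1-\mu(\theta_k^Tw)\}\sum_lB_ls_l.$$
As the $s_l$ are arbitrary, every $B_l$ is nonnegative. They are not all zero, because $a_k\neq0$. Therefore
$$\frac{\sum_lB_l\theta_l}{\sum_lB_l}=\theta_k+\frac{a_k}{\sum_lB_l}\in\theta_k+\mathbb R^{A_k},$$
which contradicts the removability of $k$. ∎

*Proof of Corollary 1.* We may omit $\theta_0$ from (3). Given $I$, choose $k\in I$ with $S_k$ minimal under inclusion. Let $v_j$ be the common sign of coordinate $j$ for $j\in S_I\setminus S_k$, and let $v_j=0$ otherwise. Every other $l\in I$ uses a coordinate outside $S_k$, so $\theta_l^Tv>0$. Since $v$ is orthogonal to $\mathbb R^{S_k}$, study $k$ is removable. Apply Theorem 1. ∎

*Proof of Corollary 2.* Positive weights on a sample of rank $q$ define a population, so (i) follows from Proposition 1. Under the conditions of (ii), the proofs above show that there is no certificate, and Lemma 1 applies. The covariance matrix is finite because $|g_{kj}|\le\|W\|$. It is nonsingular by Lemma 1(iii). ∎

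### A.4. Proofs of Theorems 3 and 4

Under Assumption 3, $\theta_0$ is omitted from (3). Tables with two equal vectors form a closed null set, which we exclude. For a given $I$, write $t_j\in\mathbb R^I$ for the vector of $j$th coordinates of $\theta_k$, $k\in I$.

**Lemma 3.** If some $I$ is overdetermined, the ordering condition fails on a nonempty open set of tables.

*Proof.* For $j\in S_I$, let $L_j$ be the space of vectors in $\mathbb R^I$ that are supported on $N(\{j\})$ and sum to zero. Fix $k\in I$ and put $J_k=S_I\setminus A_k$. A nonempty $J\subseteq J_k$ has $k\notin N(J)$, so (5) gives $|N(J)|\ge|J|+1$.

Split such a $J$ into connected classes $J^{(s)}$, joining $j$ and $j'$ when $N(\{j\})$ and $N(\{j'\})$ intersect. The sum of the $L_j$ over one class is the space of all zero-sum vectors supported on $N(J^{(s)})$. These supports are disjoint, so
$$\dim\sum_{j\in J}L_j=\sum_s\{|N(J^{(s)})|-1\}\ge|J|.$$
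By Rado's theorem, the vectors $t_j\in L_j$, $j\in J_k$, can be chosen linearly independent. Independence is the nonvanishing of a polynomial on $\prod_jL_j$. A single choice of $(t_j)_{j\in S_I}$ therefore works for all $k\in I$.

This choice defines vectors $\theta_k\in\mathbb R^{A_k}$ with $\sum_{k\in I}\theta_k=0$. Restricted to $J_k$, the vector $\theta_k$ is zero, and the differences $\theta_l-\theta_k$, $l\in I\setminus\{k\}$, span $\mathbb R^{J_k}$ and sum to zero. Zero is thus an interior point of the convex hull of these restricted differences. This remains true, for all $k\in I$, under small perturbations of the table.

All the vectors vanish outside $S_I$. Hence, throughout a neighborhood, some convex combination of the $\theta_l-\theta_k$ lies in $\mathbb R^{A_k}$, and no member of $I$ is removable. ∎

*Proof of Theorem 3.* Suppose that (4) holds. Fix $I$ and a study $k\in I$ with the smallest $|S_k|$. For $L\subseteq I\setminus\{k\}$, applying (4) to $L\cup\{k\}$ gives $|S_L\setminus S_k|\ge|L|$. By Hall's theorem, the sets $S_l\setminus S_k$, $l\in I\setminus\{k\}$, have distinct representatives. The matrix formed by the $\theta_l$ on the coordinates outside $S_k$ therefore has a maximal minor that is a nonzero polynomial in the table.

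For almost every table, and simultaneously for all $I$, the differences $\theta_l-\theta_k$ are consequently linearly independent on the coordinates outside $S_k$. This remains true when $l=0$ is included, because only $\theta_0$ has a nonzero coefficient on $Z$. All these coordinates are slope coordinates, so Lemma 2 applies to any certificate with support $I$. It expresses $a_k$ as a combination of these differences. Since $a_k$ vanishes outside $S_k$, the combination is zero, a contradiction. Lemma 1 now gives compatibility.

Conversely, suppose that (4) fails for $I_0$, and put $\sigma(I)=|S_I|-|I|$. Then $\sigma(I_0)<\sigma(\{k\})$ for all $k\in I_0$. Among the nonempty subsets of $I_0$ that minimize $\sigma$, let $I$ be one of smallest size. Then $|I|\ge2$.

Let $J\subseteq S_I$ be nonempty with $N(J)\ne I$. The set $L=I\setminus N(J)$ is a nonempty proper subset of $I$, and $S_L\subseteq S_I\setminus J$. Thus
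$$\sigma(I)<\sigma(L)\le\sigma(I)-|J|+|N(J)|,$$
so $|N(J)|>|J|$. Hence $I$ is overdetermined, and Lemma 3 and Proposition 1 complete the proof. ∎

*Proof of Theorem 4.* If some set is overdetermined, apply Lemma 3 and Proposition 1.

For the converse, form the matrix with rows $(1,\theta_k^T)$, $k=1,\dots,K$. Consider a table at which every minor of this matrix that is not identically zero takes a nonzero value. Almost every table has this property. The distinct representatives and Assumption 3(ii) then imply Assumption 2(iii).

Suppose that the selection is incompatible. By Theorem 2, some set $I_0$ has no removable member. There is thus a stochastic matrix $P$ on $I_0$, with zero diagonal, such that
$$\sum_lP_{kl}\theta_l-\theta_k\in\mathbb R^{A_k}\qquad(k\in I_0).$$
Let $I$ be a closed communicating class of $P$, so that $|I|\ge2$. Let $Q$ be the restriction of $P$ to $I$, minus the identity. By irreducibility, the kernel of $Q$ is spanned by the vector $\mathbf 1$ of ones, and $\pi^TQ=0$ for a strictly positive vector $\pi$. Each $Qt_j$ is supported on $N(\{j\})$ and is orthogonal to $\pi$.

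We show that $I$ is overdetermined. If not, take a nonempty $J\subseteq S_I$, minimal under inclusion, with $|N(J)|\le\min(|J|,|I|-1)$.

If $J=\{j\}$, then $Qt_j$ has at most one nonzero entry and is orthogonal to $\pi$. It is therefore zero, and $t_j$ is constant. Since some study in $I$ reports coordinate $j$, this contradicts the choice of the table.

If $|J|\ge2$, minimality gives $|N(J')|\ge|J'|+1$ for all nonempty $J'\subsetneq J$. Hence $|N(J)|=|J|<|I|$, and Hall's theorem matches $J$ to $N(J)$. Assign one further row of $I$ to the column $\mathbf 1$. The resulting minor is not identically zero, so $\mathbf 1$ and the $t_j$, $j\in J$, are linearly independent. The $|J|$ vectors $Qt_j$ are then independent. But they are supported on $N(J)$ and orthogonal to $\pi$, so they lie in a space of dimension $|J|-1$. This is a contradiction. ∎

### A.5. Proof of Theorem 5

Let $d=p(p-1)/2$, and define the full-dimensional polytope
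$$\mathcal C=\operatorname{conv}\{(\xi_i\xi_j)_{i<j}:\xi\in\{-1,1\}^p\}\subset\mathbb R^d.$$
Deciding whether a rational $c^0\in[-1,1]^d$ lies in $\mathcal C$ is NP-complete. This is the theorem of Pitowsky (1991) on correlation polytopes, transferred by the affine equivalence in Deza and Laurent (1997, chap. 5).

*The table.* Let $D$ be a common denominator of $c^0$, and set
$$\epsilon=\frac1{4Dd\cdot d!},\qquad c=(1-\epsilon)c^0,\qquad L=\frac{\epsilon^2}{4p^2},\qquad L_{ij}=\frac{2L}{1+c_{ij}}.$$
These numbers are rational, with polynomial bit length. Take one intercept-only study with linear predictor $0$, one study with predictor $L(2X_j-1)$ for each $j$, and one with predictor $L_{ij}(X_i+X_j-1)$ for each $i<j$. Select all their components.

Write $\tau(u)=\tanh(u/2)$, $\xi_j=2X_j-1$ and $e=2\mu(Z)-1$. For binary $X$, twice the fitted probability minus one equals $0$, $\tau(L)\xi_j$ and $\tau(L_{ij})(\xi_i+\xi_j)/2$ in the three types of study. The constraints are therefore equivalent to
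$$Ee=0,\qquad E\xi_j=0,\qquad E(\xi_je)=\tau(L),\qquad E(\xi_i\xi_j)=C_{ij}:=\frac{2\tau(L)}{\tau(L_{ij})}-1. \tag{9}$$
We have $L\le L_{ij}\le\epsilon/(2p^2)$, and $1-u^2/12\le2\tau(u)/u\le1$ for $0<u\le1$. It follows that
$$|C_{ij}-c_{ij}|\le L_{ij}^2\le\frac{\epsilon}{2d}.$$

*The case $c^0\notin\mathcal C$.* By Cramer's rule, each facet inequality of $\mathcal C$ can be written with integer coefficients bounded by $d!$ in absolute value. The point $c^0$ violates one of them by at least $1/D$. Replacing $c^0$ by $(C_{ij})$ changes the left side by at most $d!(d\epsilon+\epsilon/2)\le1/(2D)$. Thus $(C_{ij})\notin\mathcal C$, and (9) is impossible.

*The case $c^0\in\mathcal C$.* With probability $1-\epsilon$, draw $\xi$ from a symmetric distribution with product moments $c^0$. With probability $\epsilon$, draw it from the mass function
$$2^{-p}\Big\{1+\epsilon^{-1}\sum_{i<j}(C_{ij}-c_{ij})\xi_i\xi_j\Big\},$$
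which is at least half the uniform mass function. Then $\xi$ has mean zero. Its covariance matrix $C$ has off-diagonal entries $C_{ij}$ and smallest eigenvalue at least $\epsilon/2$.

Let $\zeta$ be an independent fair sign, and put
$$e=\tau(L)\,\mathbf 1^TC^{-1}\xi+\zeta/2.$$
The first term is at most $Lp/\epsilon<1/2$ in absolute value, so $|e|<1$ and $Z=\mu^{-1}\{(1+e)/2\}$ is well defined. The equations (9) hold. The matrix $E(WW^T)$ is nonsingular, because $C$ is nonsingular and $Z$ is nondegenerate given $X$. This proves (i).

*Unrestricted covariates.* For each $j$, add two studies that use $X_j$, with predictors $L$ and $LX_j$, and select only their slope components. When $X_j$ is binary, both new constraints coincide with the slope constraint of the study with predictor $L(2X_j-1)$, since all three predictors equal $L$ at $X_j=1$.

For real $X_j$, the three slope constraints together imply
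$$E[X_j\{\mu(u+h)+\mu(u-h)-2\mu(u)\}]=0,\qquad u=LX_j,\quad h=L(X_j-1).$$
The expression in braces equals
$$\sinh u\left(\frac1{\cosh u+\cosh h}-\frac1{\cosh u+1}\right).$$
The integrand is thus nonpositive, and it is zero only when $X_j\in\{0,1\}$. The enlarged selection forces every $X_j$ to be binary, so it is compatible exactly when $c^0\in\mathcal C$. This proves (ii). ∎
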